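# Minimax Regret and Strong Violation for Online CMDPs with Anytime Adversarial Constraints, without Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained Markov decision process (CMDP) with anytime adversarial constraints, the cost function may change in every episode, and a safe episode cannot compensate for an unsafe one. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, Zhu et al. (2025) bound regret and strong violation by $\tilde O(\sqrt{\mathcal N SAH^3K}+S^2AH^3)$ plus a mirror-descent term, where the number $\mathcal N$ of successor states can be as large as $S$. We give an algorithm for which both quantities are $\tilde O(\sqrt{SAH^3K})$ with high probability, for every $K$ and with no additive term. A lower bound shows that this is optimal in all four parameters, up to logarithmic factors and the trivial cap $HK$. The algorithm plays Markov policies, needs no Slater condition, and allows an adaptive adversary to choose the rewards as well as the costs.

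## 1 Introduction

Safe reinforcement learning asks an agent to collect reward in an unknown environment while keeping an expected cost below a threshold. When operating conditions change, the cost function changes with them, and the agent may see it only after acting. The natural safety measure is then the *strong violation*, which adds the positive parts of the expected costs over episodes. An agent whose expected cost alternates between $1$ and $-1$ has signed total at most $1$, but linear strong violation.

Zhu et al. (2025) studied this problem with unknown transitions. For their algorithm OMDPD, they bound both regret and strong violation by

$$\tilde O\Big(\sqrt{\mathcal N SAH^3K}+S^2AH^3+\sqrt{\mathcal C\,SAHK}\Big).$$

Here $\mathcal N\le S$ bounds the support size of a transition, and $\mathcal C$ is a Bregman diameter. The exponent of $K$ is optimal, which leaves two questions.

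**RQ1:** Is the factor $\sqrt{\mathcal N}$ a necessary price for adversarial constraints without cancellation?

**RQ2:** Can the optimal rate hold for all $K$, with no additive burn-in term?

We show that both the factor and the additive term can be removed.

| Work | Constraints | Regret | Strong violation |
|---|---|---|---|
| Zhu et al. (2025) | adversarial | $\sqrt{\mathcal NSAH^3K}+S^2AH^3+\sqrt{\mathcal CSAHK}$ | same |
| Yu et al. (2026), linear CMDPs of dimension $d$ | adversarial | $\mathrm{poly}(d,H)\sqrt K$ | same |
| Li and Tsuchiya (2026); Zhang (2026), bandit losses | none | $\sqrt{SAH^3K}+\mathrm{poly}(S,A,H)$ | N/A |
| **Theorem 5.1** | adversarial, adaptive | $\sqrt{SAH^3K}$ | same |
| Lower bound (Theorem 5.2) | fixed, known | $\min\{HK,\sqrt{SAH^3K}\}$ | same |

*Table 1: Bounds with unknown transitions, omitting logarithmic factors.*

Our algorithm is a variant of follow-the-regularized-leader (FTRL). The contributions are as follows.

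- **Optimal strong violation.** Methods for linear losses control a signed sum of model errors, whereas strong violation involves their positive parts. We move the iterate halfway back whenever it has travelled far. Each such *retraction* earns a negative regret term, and between retractions the model error is almost constant. Past costs can therefore test the model on fresh trajectories, even against an adaptive adversary.
- **No burn-in.** We regularize every transition distribution by its entropy, *without* weighting by occupancy. This term is not convex in the occupancy measure, but a log-barrier of polylogarithmic weight makes the sum convex. Together with a second-order correction of the loss, it removes the additive term.

## 2 More Related Work

Strong violation under stochastic constraints is studied by Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2024, 2025). Under adversarial constraints, competing with policies that are feasible only on average is impossible (Mannor et al., 2009). Sinha and Vaze (2024) treat convex optimization with an always-feasible comparator, using an exponential Lyapunov function. Our stages are a discrete version of that device. Yu et al. (2026) obtain $\sqrt K$ rates for linear CMDPs. They also list a tabular $\sqrt K$ result (first author Roy, 2026), which we know only from their comparison.

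Without constraints, Z. Zhang et al. (2024) removed the burn-in for stochastic rewards. For adversarial losses, optimization over occupancy measures with variable transitions goes back to Rosenberg and Mansour (2019) and Jin et al. (2020). Tiapkin et al. (2025) obtained the optimal dependence on $S$ under full information.

The closest techniques are those of Li and Tsuchiya (2026) and Zhang (2026). They attain the optimal leading term against oblivious losses, even with bandit feedback. Both correct the loss for transition error and combine entropy with a log-barrier. We take the importance-weighted temporal-difference form of our loss from Li and Tsuchiya.

We also use Fixed Share (Herbster and Warmuth, 1998), the law of total variance (Azar et al., 2017), and negative bias for high-probability bounds (Lee et al., 2020; Zimmert and Lattimore, 2022). Stepping halfway back is familiar from Krasnosel'skii–Mann averaging and from Lookahead (M. R. Zhang et al., 2019).

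## 3 Preliminaries

**Notation.** We write $[u]^+=\max\{u,0\}$. The symbols $\lesssim$ and $C$ refer to absolute constants. For nonnegative vectors, let

$$\mathsf h^2(\alpha,\beta)=\sum(\sqrt\alpha-\sqrt\beta)^2,\qquad \mathrm{KL}(\alpha\|\beta)=\sum\big(\alpha\log(\alpha/\beta)-\alpha+\beta\big).$$

Then $\mathsf h^2\le \mathrm{KL}\le\sum(\alpha-\beta)^2/\beta$.

A *pair* at step $h\in[H]$ is $x=(h,s,a)$ with $s\in\mathcal S$ and $a\in\mathcal A$. Its unknown next-state distribution is $p_x$. We add a pair $x_0$ at step $0$, whose next-state distribution is the initial distribution. The set $\mathcal X$ of pairs has size $D=SAH+1$. Rewards and costs vanish at $x_0$.

For a trajectory $\tau=(x_0,\dots,x_H,s_{H+1})$, put $f(\tau)=\sum_hf(x_h)$. A Markov policy $\pi$ and a kernel $p'$ give a trajectory law $P^{\pi,p'}$ and visit probabilities $q^{\pi,p'}(x)$. In episode $k$ the learner plays $\pi_k$ and observes $\tau_k\sim P^{\pi_k,p}$. Write $q_k=q^{\pi_k,p}$.

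The reward $r_k\in[0,1]^{\mathcal X}$ and the cost $d_k\in[-1,1]^{\mathcal X}$ may each be of either type below.

- **Adversarial.** The vector is chosen before $\tau_k$ is drawn, with knowledge of $p$, $\pi_k$ and the entire past. It is revealed after the episode.
- **Stochastic.** The vectors are i.i.d., independent of the transitions, and observed only along $\tau_k$. In the definitions below they are replaced by their mean.

The two settings of Zhu et al. are those with stochastic rewards. A policy $\pi^*$ is *feasible* if $\langle q^{\pi^*,p},d_k\rangle\le0$ for all $k$. We assume that one exists, and define

$$\mathrm{Regret}(K)=\max_{\pi^*\text{ feasible}}\sum_{k=1}^K\langle q^{\pi^*,p}-q_k,r_k\rangle,\qquad \mathrm{Violation}(K)=\sum_{k=1}^K[\langle q_k,d_k\rangle]^+ .$$

A *flow* is a positive array $z(x,s')$ whose marginals $z(x)=\sum_{s'}z(x,s')$ satisfy

$$z(x_0)=1,\qquad \sum_az(h,s,a)=\sum_{x\text{ at step }h-1}z(x,s).$$

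It defines a policy $\pi^z_h(a|s)\propto z(h,s,a)$ and a kernel $p^z_x(s')=z(x,s')/z(x)$, and $z(x)=q^{\pi^z,p^z}(x)$. We write $\langle z,f\rangle=\sum_xz(x)f(x)$, and $\mathbb E_z$ for expectation under $P^{\pi^z,p^z}$.

## 4 Main Algorithm

Fix $\delta\in(0,1)$ and set

$$\iota=20\log\frac{2SAHK}{\delta},\qquad \eta=\frac1H\sqrt{\frac{D\iota}K},\qquad \gamma=4\iota^2\eta,\qquad \rho=\frac{\min\{1,SD/K\}}{2000},$$

$$\epsilon=\frac1{2HK},\qquad \nu=\frac{\epsilon^3}{S^2A},\qquad R_0=\iota^{5/2}H\sqrt{DK}=\frac{D\iota^3}\eta=\iota^2\eta H^2K .$$

Let $R=C_0R_0$, where $C_0$ is a sufficiently large absolute constant. If $\eta H>1/6000$, then $HK\lesssim R_0$ and any algorithm meets our bounds. We therefore assume $\eta H\le1/6000$. In particular $K\ge2$ and $\iota\ge27$.

The algorithm runs in *stages* $i=0,1,\dots$, and stage $i$ gives rewards the weight $\theta=2^{-i}$. Each stage is divided into consecutive *windows*. Episode indices and transition counts restart in each stage.

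### 4.1 Optimistic Estimates

Let $n_k(x)$ be the largest power of two not exceeding one plus the number of visits to $x$ before episode $k$. For each level $n$ reached so far, define

$$\hat p_{x,n}(s')=\frac{1+\#\{\text{transitions to }s'\text{ among the first }n-1\text{ visits to }x\}}n .$$

This vector need not sum to one. The domain $\mathcal Z$ consists of the flows satisfying, for all $x,s'$ and all reached levels $n$,

$$z(x,s')\ge\nu,\qquad \Big|\sqrt{p^z_x(s')}-\sqrt{\hat p_{x,n}(s')}\Big|\le3\sqrt{\iota/n}. \tag{1}$$

It is a polytope and can only shrink during a stage. If it becomes empty, the learner stops updating and plays arbitrarily.

Stochastic rewards or costs are replaced by

$$\tilde r_k=\min\big\{1,\hat r_k+\sqrt{2\iota/N_k}\big\},\qquad \tilde d_k=\max\big\{-1,\hat d_k-\sqrt{2\iota/N_k}\big\}. \tag{2}$$

Here $N_k(x)$ is the larger of $1$ and the number of earlier visits over *all* stages, and $\hat r_k,\hat d_k$ are the corresponding empirical means (zero if unvisited). Both vectors are set to zero at $x_0$. They are valid adversarial inputs, so we describe only the adversarial case.

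### 4.2 Surrogate Objective Function

In episode $k$ the learner selects a flow $z_k$ and plays $\pi_k=\pi^{z_k}$. Let $p_k=p^{z_k}$. The unknown *model error* is $b_k(x)=q_k(x)-z_k(x)$.

**Testing the model.** We use Fixed Share to look for a past cost that the model underestimates. For $j\in\{0,\dots,K\}$, let $f_k^j=d_j$ if $1\le j\le k$, and $f_k^j=0$ otherwise. Starting from uniform weights $w_1$, put

$$u_k(j)=f_k^j(\tau_k)-\langle z_k,f_k^j\rangle,\qquad w_{k+1}(j)=\Big(1-\frac1K\Big)\frac{w_k(j)e^{\gamma u_k(j)}}{\sum_lw_k(l)e^{\gamma u_k(l)}}+\frac1{K(K+1)} .$$

Set $f_k=\sum_jw_k(j)f_k^j$ and $\bar u_k=\sum_jw_k(j)u_k(j)$. With $\pi^{\rm a}$ the first policy of the current window, define

$$m_k(h,s,a)=\mathsf h^2\big(\pi_{k,h}(\cdot|s),\pi^{\rm a}_h(\cdot|s)\big),\qquad m_k(x_0)=0,\qquad g_k=\eta(2f_k-\theta r_k)+\rho m_k .$$

**Temporal differences.** We suppress the index $k$. At step $H$, let $Q=g_k$ and $v=0$. For $x$ at step $h<H$ and $x'$ at step $h+1$, define backwards

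$$\begin{aligned}
\bar Q(x)&=\mathbb E_{z_k}[Q(x_{h+1})\mid x_h=x], & \zeta(x,x')&=Q(x')-\bar Q(x),\\
v(x)&=\mathbb E_{z_k}[\zeta(x,x_{h+1})^2\mid x_h=x], & Q(x)&=g_k(x)+72v(x)+\bar Q(x).
\end{aligned}$$

Then put

$$\psi(x,x')=\zeta(x,x')+36\big(\zeta(x,x')^2-v(x)\big),\qquad \bar\psi_x(s')=\sum_a\pi_{k,h+1}(a|s')\,\psi\big(x,(h+1,s',a)\big).$$

**The loss.** Along $\tau_k$, write $\psi_h=\psi(x_h,x_{h+1})$. Let $I_{k,h}$ indicate that no earlier episode $j$ of the stage visited $x_h$ with $\lfloor\log_2z_j(x_h)\rfloor=\lfloor\log_2z_k(x_h)\rfloor$. With $\sigma_k=\mathbf 1\{\langle z_k,d_k\rangle>0\}$, define

$$\ell_k(z)=\eta\langle z,\sigma_kd_k-\theta r_k\rangle+\sum_{h=0}^{H-1}\frac{z(x_h)}{z_k(x_h)}\Big(\psi_h-\psi_h^2-3\iota I_{k,h}-\langle p^z_{x_h},\bar\psi_{x_h}\rangle\Big). \tag{3}$$

This is linear in $z$, because $z(x)p_x^z(s')=z(x,s')$.

### 4.3 FTRL with Retraction

The regularizer and the count-dependent penalties are

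$$\Psi(z)=\sum_x\Big[-\iota^2\log z(x)+\sum_{s'}p_x^z(s')\log p_x^z(s')\Big]+S\sum_{x,s'}z(x,s')\log z(x,s'),$$

$$\Omega_{x,n}(z)=n\,z(x)\,\mathrm{KL}(p_x^z\|\hat p_{x,n})\ \ge0 .$$

**Algorithm 1.** At the start of a stage, set $F=\Psi+\sum_x\Omega_{x,1}$ and $L=0$. For $k=1,2,\dots$, until $K$ episodes have been played in total:

1. Compute $z_k=\arg\min_{\mathcal Z}(F+L)$. Play $\pi_k$, and receive $\tau_k,r_k,d_k$.
2. Set $L\leftarrow L+\ell_k$, and compute $w_{k+1}$.
3. With $\Phi(c)=\min_{\mathcal Z}(F+cL)$, compute $\mathrm{gain}=\Phi(\frac12)-\frac12\Phi(0)-\frac12\Phi(1)$.
4. If $\mathrm{gain}\ge1$ or some pair has reached a new level, close the window. That is, set $F\leftarrow F+L/2$ and $L\leftarrow0$. For each new level, add $\Omega_{x,n}$ to $F$ and impose (1) on $\mathcal Z$.
5. Let $J_k$ count the windows of this stage closed with $\mathrm{gain}\ge1$, and put
$$\lambda_k=\sum_{j\le k}\Big([\langle z_j,d_j\rangle]^++2\bar u_j+\frac\rho\eta m_j(\tau_j)\Big)+\frac{J_k}\eta .$$
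If $\lambda_k\ge3R$, start the next stage.

Halving $L$ in step 4 is the retraction. Since $\Phi$ is concave, the gain is nonnegative. Each episode requires at most three convex programs in $SD$ variables, which we assume are solved exactly.

## 5 Main Result

**Theorem 5.1.** *For all $S,A,H,K\ge1$ and each of the four combinations of reward and cost types, with probability at least $1-\delta$ the algorithm satisfies*

$$\mathrm{Regret}(K)\lesssim\iota^{5/2}\sqrt{SAH^3K},\qquad \mathrm{Violation}(K)\lesssim\iota^{7/2}\sqrt{SAH^3K}.$$

Both quantities are also at most $HK$. The next result shows that only logarithmic factors can be improved.

**Theorem 5.2.** *Let $S\ge3$, $A\ge2$, $H\ge4$ and $K\ge1$. For every algorithm there is a feasible CMDP with fixed, known reward and cost on which*

$$\mathbb E\,\mathrm{Regret}(K)=\mathbb E\,\mathrm{Violation}(K)\gtrsim\min\{HK,\sqrt{SAH^3K}\}.$$

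**Remark 5.3.** Taking $d_k=0$ gives minimax regret without burn-in for unconstrained adversarial MDPs with full information.

### 5.1 Sketch of the Theoretical Analysis

All lemmas concern a single stage, and their proofs are in the appendices. The first three are deterministic. Let $\varphi(t)=t-1-\log t$, and let $n(x)$ denote the current level, which is constant within a window.

**Lemma 5.4 (Curvature).** *$F$ is convex on $\mathcal Z$. If $\ell$ is linear and $y$ minimizes $F+\ell$ over $\mathcal Z$, then $(F+\ell)(z)-(F+\ell)(y)\ge\Delta(z,y)$ for all $z\in\mathcal Z$, where*

$$\Delta(z,y)=\sum_x\Big[\frac{\iota^2}2\varphi\Big(\frac{z(x)}{y(x)}\Big)+S\big(\sqrt{z(x)}-\sqrt{y(x)}\big)^2+\Big(\frac12+(S+n(x))z(x)\Big)\mathrm{KL}(p^z_x\|p^y_x)\Big].$$

The coefficient $\frac12$, which does not depend on $z(x)$, absorbs the importance weights in (3).

**Lemma 5.5 (Windows).** *For episodes $j,k$ in one window,*

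$$S\sum_x\big(\sqrt{z_j(x)}-\sqrt{z_k(x)}\big)^2+\sum_x(S+n(x))\,z_k(x)\,\mathsf h^2(p_{j,x},p_{k,x})\lesssim1 .$$

*Moreover $\langle z_k,m_k\rangle\lesssim1/S$, and $m_k(\tau)\le1$ for every $\tau$.*

**Lemma 5.6 (Temporal differences).** *We have $|\psi|\le1/4$, $\langle p_{k,x},\bar\psi_x\rangle=0$ and $\langle p_{k,x},\bar\psi_x^2\rangle\le4v(x)$. Along $\tau_k$,*

$$\sum_{h<H}\big(\psi_h-2\psi_h^2-32v(x_h)\big)\ge g_k(\tau_k)-\langle z_k,g_k\rangle-288\,\mathbb E_{z_k}[g_k(\tau)^2].$$

Thus the loss pays for its own second-order terms on every trajectory, however inaccurate the model is. Next put $M_k=\langle q_k,m_k\rangle$ and $U_k=\sum_xq_k(x)/n_k(x)$.

**Lemma 5.7 (Good event).** *Conditionally on the history before the stage, the following hold with probability at least $1-\delta/(2K)$, at all times $t$ of the stage.*

- **(G1)** *$|\sqrt{p_x(s')}-\sqrt{\hat p_{x,n}(s')}|\le2\sqrt{\iota/n}$ for all $x,s'$ and reached levels $n$.*
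- **(G2)** *For each pair $x$ at a step $h<H$ and each integer power $a$ of two,*
$$\sum_{k\le t:\ x\in\tau_k,\ a\le z_k(x)<2a}\frac{\psi_{k,h}-\psi_{k,h}^2-\langle p_x,\bar\psi_{k,x}\rangle}{z_k(x)}\le\frac\iota a .$$
- **(G3)** *For every interval $\mathcal I$ and every $j$, $\sum_{k\in\mathcal I}(\langle b_k,f_k^j\rangle-u_k(j))\le\iota/\gamma+\gamma H^2|\mathcal I|$.*
- **(G4)** *With sums over $k\le t$,*
$$\sum\big(r_k(\tau_k)-\langle q_k,r_k\rangle\big)\le H\sqrt{K\iota},\qquad \sum M_k\le2\sum m_k(\tau_k)+2\iota,\qquad \sum U_k\lesssim D\iota .$$

### 5.2 Proof of the Main Theorem

There are at most $K$ stages, so all their good events hold with probability at least $1-\delta/2$. Fix any feasible $\pi^*$ and let $q^*=q^{\pi^*,p}$. For $C_0$ large enough, Lemmas 5.9 and 5.10 below give, at every time $t$ of every stage,

$$\sum_{k\le t}[\langle q_k,d_k\rangle]^+\le\lambda_t+R,\qquad \theta\sum_{k\le t}\langle q^*-q_k,r_k\rangle+\lambda_t\le R. \tag{4}$$

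The constants in those lemmas do not depend on $C_0$.

**Regret.** Let $i^*$ be the last stage played. A stage $i<i^*$ ends with $\lambda_t\ge3R$, so its regret is at most $-2^{i+1}R$. The first inequality in (4) gives $\lambda_t\ge-R$, so the last stage has regret at most $2^{i^*+1}R$. These bounds sum to $2R$.

**Violation.** No stage has regret below $-HK$. Hence $2^{i^*}\le HK$, and there are at most $\iota$ stages. One episode increases $\lambda$ by at most $5H+2/\eta\le R$, so $\lambda_t\le4R$ always. By (4), the total violation is at most $5\iota R$.

**Stochastic inputs.** With probability at least $1-\delta/2$, two further statements hold. Hoeffding's inequality gives

$$0\le\tilde r_k-\bar r\le2\sqrt{2\iota/N_k},\qquad 0\le\bar d-\tilde d_k\le2\sqrt{2\iota/N_k},$$

where $\bar r,\bar d$ are the means. The argument for (G4), applied to the whole run, gives $\sum_k\langle q_k,1/N_k\rangle\lesssim D\iota$.

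Every feasible policy therefore remains feasible for the inputs (2), and its reward is not underestimated. By Cauchy–Schwarz, returning to the true means increases regret and violation by at most

$$2\sum_k\big\langle q_k,\sqrt{2\iota/N_k}\big\rangle\lesssim\iota\sqrt{HDK}\le R_0. \qquad\blacksquare$$

### 5.3 Upper Bound of Estimation Error

The confidence sets bound $\|b_k\|_1$ only by order $H\sqrt{S\iota U_k}$. The *change* in $b_k$ within a window is smaller. Put $\Gamma_k=\min\{1,S\iota U_k\}$.

**Lemma 5.8.** *On the good event, episodes $j,k$ in one window satisfy $\|b_j-b_k\|_1\le e_j+e_k$, where*

$$e_k=\frac{\rho}{12\eta}M_k+C\Big(\frac{\eta H^2}\rho\Gamma_k+H\sqrt{\iota U_k}\Big).$$

A cost that was underestimated once thus stays underestimated, up to these errors, until the window closes. Fixed Share detects this, which gives the next bound.

**Lemma 5.9.** *On the good event, $\sum_{k\le t}[\langle q_k,d_k\rangle]^+\le\lambda_t+CR_0$ for all $t$.*

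### 5.4 Upper Bound of Optimization Error

Testing the model costs $1/\eta$ per window. The gains from retraction pay this cost, which is why $\lambda_t$ may include $J_t/\eta$ in the following lemma.

**Lemma 5.10.** *On the good event, $\mathcal Z$ stays nonempty. For all $t$ and every policy $\pi^*$ with $\langle q^{\pi^*,p},d_k\rangle\le0$ for $k\le t$,*

$$\theta\sum_{k\le t}\langle q^{\pi^*,p}-q_k,r_k\rangle+\lambda_t\le CR_0 .$$

## 6 Conclusion

Up to logarithmic factors, anytime adversarial constraints can be handled at the minimax rate of unconstrained stochastic MDPs, for every number of episodes. We have not optimized constants or logarithms. Our analysis needs full information for adversarial inputs. It leaves open whether the same bounds hold for adversarial rewards with bandit feedback.

## A Proofs of the Structural Lemmas and the Good Event

Our parameters give $\log(1/\nu)\le\iota/6$. Each pair therefore has at most $\iota$ possible values of $\lfloor\log_2z(x)\rfloor$, and it has at most $\iota$ levels. We also use

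$$\varphi(t)\ge\frac{(t-1)^2}{2\max\{1,t\}}\ge\frac14\min\{(t-1)^2,|t-1|\}. \tag{5}$$

### A.1 Proof of Lemma 5.4

It suffices to show that the Bregman divergence of $F$ is at least $\Delta$. Convexity follows from $\Delta\ge0$, and the stated inequality from first-order optimality.

Fix $x$, and let $t=z(x)/y(x)$, $\alpha=p^z_x$ and $\beta=p^y_x$. The derivative of $z\mapsto p_x^z$ at $y$ in direction $z-y$ is $t(\alpha-\beta)$. Hence the bracket in $\Psi$ has divergence

$$\iota^2\varphi(t)+\mathrm{KL}(\alpha\|\beta)-(t-1)\langle\log\beta,\alpha-\beta\rangle .$$

Since $\beta\ge\nu$, the last term has absolute value at most

$$\frac\iota6|t-1|\,\|\alpha-\beta\|_1\le\frac14\|\alpha-\beta\|_1^2+\frac{\iota^2}{36}\min\{(t-1)^2,|t-1|\}\le\frac12\mathrm{KL}(\alpha\|\beta)+\frac{\iota^2}9\varphi(t).$$

The first step uses AM–GM if $|t-1|\le1$, and $\|\alpha-\beta\|_1\le2\le\iota/6$ otherwise. The second uses Pinsker's inequality and (5).

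The remaining part of $\Psi$ contributes $S\,\mathrm{KL}(z(x)\|y(x))+Sz(x)\mathrm{KL}(\alpha\|\beta)$. Each $\Omega_{x,n}$ contributes $nz(x)\mathrm{KL}(\alpha\|\beta)$, and the rest of $F$ is linear. Summing and using $\mathrm{KL}\ge\mathsf h^2$ proves the claim. ∎

### A.2 Proof of Lemma 5.5

Let $z^{\rm a}$ be the first iterate of the window, so it minimizes $F$. Take $L$ as it stands before episode $k$, and let $y_k$ minimize $F+L/2$. The gain for this $L$ is less than one, so

$$2>[F(y_k)-F(z^{\rm a})]+[(F+L)(y_k)-(F+L)(z_k)]\ge\Delta(y_k,z^{\rm a})+\Delta(y_k,z_k).$$

By (5), for $z\in\{z^{\rm a},z_k\}$,

$$\sum_x\big(y_k(x)/z(x)-1\big)^2\le16/\iota^2. \tag{6}$$

In particular these ratios lie in $[5/6,7/6]$. At each $x$, the marginals of the five flows $z_j,y_j,z^{\rm a},y_k,z_k$ thus agree within a factor of two. The triangle inequality along this chain, with $\mathsf h^2\le\mathrm{KL}$, proves the first claim. Lemma D.2 then gives $\langle z_k,m_k\rangle\lesssim1/S$.

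Finally, (6) gives $\sum_x(z^{\rm a}(x)/z_k(x)-1)^2\le(\frac65\cdot\frac8\iota)^2\le100/\iota^2$. By Lemma D.2,

$$m_k(\tau)\le4\sum_x\Big(\sqrt{z^{\rm a}(x)/z_k(x)}-1\Big)^2\le400/\iota^2\le1. \qquad\blacksquare$$

### A.3 Proof of Lemma 5.6

Write $g=g_k$ and $\mathbb E=\mathbb E_{z_k}$. By Lemma 5.5, every trajectory has $\sum_h|g(x_h)|\le3\eta H+\rho\le G:=10^{-3}$.

For $x$ at step $h$, let $T(x)=\mathbb E[\sum_{i\ge h}v(x_i)\mid x_h=x]$. We prove by backward induction that

$$T(x)\le4\,\mathbb E\Big[\Big(\sum_{i>h}g(x_i)\Big)^2\Bigm|x_h=x\Big]\le4G^2. \tag{7}$$

At step $H$ we have $T=0$. Under $\mathbb E$, the $\zeta_i=\zeta(x_i,x_{i+1})$ are martingale differences, and

$$\sum_{i=h}^{H-1}\zeta_i=\sum_{i>h}(g+72v)(x_i)-\bar Q(x_h).$$

So $T(x)$ is the conditional variance of $\sum_{i>h}(g+72v)(x_i)$. The induction hypothesis gives

$$\mathbb E\Big[\Big(\sum_{i>h}v(x_i)\Big)^2\Bigm|x\Big]\le2\,\mathbb E\Big[\sum_{i>h}v(x_i)T(x_i)\Bigm|x\Big]\le8G^2T(x).$$

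Thus $T(x)\le2\mathbb E[(\sum_{i>h}g(x_i))^2\mid x]+16\cdot72^2G^2\,T(x)$. Since $16\cdot72^2G^2\le1/2$, (7) follows.

Consequently $|Q|\le G+288G^2\le2G$, so $|\zeta|$ and $\sqrt v$ are at most $4G$. This gives

$$|\psi|\le\tfrac54|\zeta|+\tfrac14\sqrt v\le\tfrac14,\qquad \psi^2\le2(\zeta^2+v).$$

The claims on $\bar\psi_x$ follow from $\mathbb E[\psi\mid x]=0$ and Jensen's inequality.

Along any trajectory, telescoping gives

$$\sum_{h<H}\psi_h=g(\tau)-Q(x_0)+36\sum_{h<H}\big(\zeta_h^2+v(x_h)\big).$$

The last term is at least $\sum_h(2\psi_h^2+32v(x_h))$. By (7),

$$Q(x_0)=\langle z_k,g\rangle+72T(x_0)\le\langle z_k,g\rangle+288\,\mathbb E[g(\tau)^2]. \qquad\blacksquare$$

### A.4 Proof of Lemma 5.7

We stop all processes when the stage ends or $\mathcal Z$ becomes empty. The objects $z_k,r_k,f_k^j,m_k$ and the function $\psi_k$ are determined before $\tau_k$ is drawn. Expectations below condition on everything up to that moment.

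**(G1).** The successive next states of a pair are i.i.d. For $Y\sim\mathrm{Bin}(n-1,\alpha)$, Chernoff's bound and $\mathrm{KL}\ge\mathsf h^2$ give $|\sqrt Y-\sqrt{(n-1)\alpha}|\le\sqrt\iota$ except with probability $2e^{-\iota}$. Then $|\sqrt{1+Y}-\sqrt{n\alpha}|\le\sqrt\iota+1\le2\sqrt\iota$.

**(G2).** For an episode in the sum, put $c=a/z_k(x)\le1$. Given the visit to $x$, the mean of $\psi_{k,h}$ is $\langle p_x,\bar\psi_{k,x}\rangle$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,

$$\mathbb E\Big[\exp\Big(c\big(\psi_{k,h}-\psi_{k,h}^2-\langle p_x,\bar\psi_{k,x}\rangle\big)\Big)\Bigm|x\in\tau_k\Big]\le1 .$$

Ville's inequality gives (G2) for all $t$, except with probability $e^{-\iota}$ for each $(x,a)$.

**(G3) and the first part of (G4).** These follow from Hoeffding's lemma and Ville's inequality, since $\mathbb E u_k(j)=\langle b_k,f_k^j\rangle$ and $|f_k^j(\tau_k)|\le H$.

**The rest of (G4).** For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So for adapted $X_k\in[0,1]$, except with probability $e^{-\iota}$,

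$$\sum_{k\le t}\mathbb EX_k\le2\sum_{k\le t}X_k+2\iota\quad\text{for all }t.$$

Apply this to $m_k(\tau_k)$ and to $(H+1)^{-1}\sum_{x\in\tau_k}1/n_k(x)$. At the $l$-th visit to $x$ we have $n_k(x)>l/2$, so $\sum_k\sum_{x\in\tau_k}1/n_k(x)\le2D(1+\log K)$.

The total failure probability is at most $(2SAHK)^{10}e^{-\iota}\le\delta/(2K)$. ∎

## B Proofs of the Key Lemmas for Theorem 5.1

### B.1 Proof of Lemma 5.8

Decompose

$$b_k-b_j=\big[q^{\pi_k,p}-q^{\pi_j,p}-q^{\pi_k,p_j}+q^{\pi_j,p_j}\big]+\big[q^{\pi_k,p_j}-q^{\pi_k,p_k}\big].$$

By (1) and (G1), $\mathsf h^2(p_x,p'_x)\le25S\iota/n(x)$ for $p'\in\{p_j,p_k\}$. Lemma D.1 and $\mathsf h^2\le2$ give

$$\mathsf h^2(P^{\pi_l,p},P^{\pi_l,p'})\lesssim\Gamma_l,\qquad l\in\{j,k\}. \tag{8}$$

**First bracket.** A trajectory probability factors as $P^{\pi,p'}(\tau)=\pi(\tau)p'(\tau)$, into the product of its action probabilities and the product of its transition probabilities. The bracket therefore has $\ell_1$-norm at most $H\sum_\tau|\pi_k-\pi_j|\,|p-p_j|$. By Cauchy–Schwarz, the square of this sum is at most

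$$\Big(\sum_\tau(\sqrt{\pi_k}-\sqrt{\pi_j})^2(\sqrt p+\sqrt{p_j})^2\Big)\Big(\sum_\tau(\sqrt{\pi_k}+\sqrt{\pi_j})^2(\sqrt p-\sqrt{p_j})^2\Big).$$

The second factor is $\lesssim\Gamma_j+\Gamma_k$ by (8). The first is at most

$$2\,\mathsf h^2(P^{\pi_k,p},P^{\pi_j,p})+2\,\mathsf h^2(P^{\pi_j,p_j},P^{\pi_k,p_j})\lesssim M_j+M_k+1/S .$$

For the first distance we passed through $P^{\pi^{\rm a},p}$ and applied Lemma D.1 twice. For the second we used Lemmas D.1, D.2 and 5.5. Since $\Gamma_l/S\le\iota U_l$, the first bracket has norm

$$\lesssim H\sqrt{(M_j+M_k)(\Gamma_j+\Gamma_k)}+H\sqrt{\iota(U_j+U_k)}. \tag{9}$$

**Second bracket.** Put $P=P^{\pi_k,p_k}$, $P'=P^{\pi_k,p_j}$ and $P^*=P^{\pi_k,p}$. The bracket has norm at most $2H\sum_\tau[P-P']^+$. Let $E=\{\tau:P(\tau)>4P^*(\tau)\}$.

By (8), $P(E)\le4\mathsf h^2(P,P^*)\lesssim S\iota U_k$. By Lemmas D.1 and 5.5, $\mathsf h^2(P,P')\lesssim1/S$. Hence

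$$\sum_{\tau\in E}[P-P']^+\le2\sqrt{P(E)}\;\mathsf h(P,P')\lesssim\sqrt{\iota U_k}.$$

Let $\xi_h=[1-p_{j,x_h}(s_{h+1})/p_{k,x_h}(s_{h+1})]^+$. Then $[1-P'/P]^+\le\sum_h\xi_h$, and $\mathbb E_P[\xi_h^2\mid x_h=x]\le4\mathsf h^2(p_{j,x},p_{k,x})$. Cauchy–Schwarz and Lemma 5.5 give

$$\sum_{\tau\notin E}[P-P']^+\le\Big(\mathbb E_P\sum_hn(x_h)\xi_h^2\Big)^{1/2}\Big(4\,\mathbb E_{P^*}\sum_h\frac1{n(x_h)}\Big)^{1/2}\lesssim\sqrt{U_k}.$$

So the second bracket has norm $\lesssim H\sqrt{\iota U_k}$. Applying AM–GM to the first term of (9) finishes the proof. ∎

### B.2 Proof of Lemma 5.9

**Tracking one cost.** All Fixed Share weights lie in $[1/(K(K+1)),1]$, and $(1-1/K)^K\ge1/4$. Since $|u_k(j)|\le2H$, Hoeffding's lemma gives $\log\sum_lw_k(l)e^{\gamma u_k(l)}\le\gamma\bar u_k+2\gamma^2H^2$. Following the weight of $j$ through an interval $\mathcal I$ yields

$$\gamma\sum_{k\in\mathcal I}(u_k(j)-\bar u_k)\le\log(4K(K+1))+2\gamma^2H^2|\mathcal I|.$$

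Together with (G3), this gives

$$\sum_{k\in\mathcal I}\langle b_k,f_k^j\rangle\le\sum_{k\in\mathcal I}\bar u_k+2\iota/\gamma+3\gamma H^2|\mathcal I|. \tag{10}$$

**Few costs suffice in each window.** Consider a window, restricted to episodes up to $t$. Let $b^{\rm ref}$ be the model error of an episode in it with the smallest $e_k$. By Lemma 5.8, $\|b_k-b^{\rm ref}\|_1\le2e_k$ throughout the window.

Let $\alpha_k$ be the maximum of $\langle b^{\rm ref},d_l\rangle$ over episodes $l\le k$ of the window. It is nondecreasing and at most $2H$. Split the window into intervals according to whether $\alpha_k\le1/K$, or $\alpha_k\in(2^i/K,2^{i+1}/K]$ for an integer $i\ge0$. This gives at most $\iota$ intervals.

On an interval of the first kind, choose $j=0$. On any other, let $j$ be its first episode, so that $\langle b^{\rm ref},d_j\rangle=\alpha_j\ge\alpha_k/2$ throughout the interval. In both cases $[\langle b^{\rm ref},d_k\rangle]^+\le2\langle b^{\rm ref},f_k^j\rangle+1/K$. Therefore

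$$[\langle q_k,d_k\rangle]^+\le[\langle z_k,d_k\rangle]^++2\langle b_k,f_k^j\rangle+6e_k+1/K .$$

**Summation.** At most $J_t+D\iota+1$ windows meet $[t]$, since at most $D\iota$ are closed by a new level. Apply (10) to every interval and use $4\iota^2/\gamma=1/\eta$:

$$\sum_{k\le t}[\langle q_k,d_k\rangle]^+\le\sum_{k\le t}\big([\langle z_k,d_k\rangle]^++2\bar u_k+6e_k\big)+\frac{J_t+D\iota+1}\eta+6\gamma H^2K+1 .$$

By (G4),

$$\sum\Gamma_k\lesssim\min\{K,SD\iota^2\}\lesssim\iota^2\rho K,\qquad \sum\sqrt{\iota U_k}\lesssim\iota\sqrt{DK}.$$

With the bound on $\sum M_k$ in (G4), we get $6\sum e_k\le\frac\rho\eta\sum m_k(\tau_k)+CR_0$. Since $\gamma H^2K=4R_0$, the right side is at most $\lambda_t+CR_0$. ∎

### B.3 Proof of Lemma 5.10

**Step 1: the comparator.** Let $z^\circ$ be the flow of the policy $(1-\epsilon)\pi^*+\epsilon/A$ under the kernel $p^\circ=(1-\epsilon)p+\epsilon/S$. Its entries are at least $\nu$. Also $|\sqrt{p^\circ}-\sqrt p|\le\sqrt\epsilon\le n^{-1/2}$ entrywise, for every level $n$. By (G1), $z^\circ\in\mathcal Z$ at all times. This holds for any $\pi^*$, so $\mathcal Z$ is nonempty.

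Replacing $p$ by $p^\circ$ in (G2) adds at most $1/(4a)$, because $\|p_x^\circ-p_x\|_1\le1/K$. For each $(x,a)$ that occurs, the indicator term in (3) contributes $-3\iota/z_k(x)\le-3\iota/(2a)$ exactly once, which outweighs $\iota/a+1/(4a)$. Hence, after summing the second part of (3) at $z^\circ$ over $k\le t$, the coefficient of every $z^\circ(x)$ is nonpositive.

The trajectories of $z^\circ$ and of $(\pi^*,p)$ can be coupled to agree up to step $H$, except with probability $2H\epsilon=1/K$. Writing $q^*=q^{\pi^*,p}$ and using feasibility, we obtain

$$\sum_{k\le t}\ell_k(z^\circ)\le-\eta\theta\sum_{k\le t}\langle q^*,r_k\rangle+4\eta H. \tag{11}$$

The event used does not depend on $\pi^*$, so $\pi^*$ may be chosen in hindsight.

Since $\hat p_{x,n}\ge1/n$, (1) gives

$$n\,\mathrm{KL}(p_x^\circ\|\hat p_{x,n})\le n\sum_{s'}\frac{(p_x^\circ-\hat p_{x,n})^2}{\hat p_{x,n}}\le9S\iota(2+3\sqrt\iota)^2 .$$

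There are at most $\iota$ levels per pair, and $\sum_xz^\circ(x)=H+1$. The three terms of $\Psi$ have ranges at most $D\iota^3$, $D\log S$ and $S(H+1)\log(S^2A)$. With the minimum taken over the initial domain,

$$\Psi(z^\circ)-\min\Psi+\sum_{x,n}\Omega_{x,n}(z^\circ)\lesssim D\iota^3. \tag{12}$$

**Step 2: one episode.** Let $\omega_k$ be the increase in $\min_{\mathcal Z}(F+L)$ when $\ell_k$ is added to $L$. By Lemma 5.4,

$$\omega_k\ge\min_{z\in\mathcal Z}\{\ell_k(z)+\Delta(z,z_k)\}.$$

With $t_x=z(x)/z_k(x)$, we have $\ell_k(z)=\sum_xa_xt_x-\sum_{h<H}t_{x_h}\langle p^z_{x_h},\bar\psi_{x_h}\rangle$, where

$$a_x=\eta z_k(x)(\sigma_kd_k-\theta r_k)(x)+\sum_{h<H}\mathbf 1\{x=x_h\}\big(\psi_h-\psi_h^2-3\iota I_{k,h}\big).$$

Apply the Donsker–Varadhan inequality to $4\bar\psi_x$. With $e^u\le1+u+u^2$ for $|u|\le1$ and Lemma 5.6, it gives

$$\langle p_x^z,\bar\psi_x\rangle\le\tfrac14\mathrm{KL}(p^z_x\|p_{k,x})+16v(x).$$

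Write $t_x=\min\{t_x,2\}+[t_x-2]^+$. Since $|\bar\psi_x|\le1/4$ and $[t-2]^+/4\le\varphi(t)$,

$$t_x\langle p_x^z,\bar\psi_x\rangle\le\tfrac12\mathrm{KL}(p^z_x\|p_{k,x})+32v(x)+\varphi(t_x).$$

The first and last terms are absorbed by $\Delta(z,z_k)$, leaving at least $c\,\varphi(t_x)$ with $c=\iota^2/4$. Since $|a_x|\le3\iota+1\le c/2$,

$$\min_{u>0}\{a_xu+c\varphi(u)\}=c\log(1+a_x/c)\ge a_x-a_x^2/c .$$

Also

$$\frac1c\sum_xa_x^2\le\frac{12}{\iota^2}\Big(4\eta^2H+2\sum_h\psi_h^2+9\iota^2\sum_hI_{k,h}\Big)\le\eta^2H+\sum_h\psi_h^2+4\iota\sum_hI_{k,h}.$$

Combining these estimates,

$$\omega_k\ge\eta\langle z_k,\sigma_kd_k-\theta r_k\rangle+\sum_{h<H}\big(\psi_h-2\psi_h^2-32v(x_h)\big)-\eta^2H-7\iota\sum_hI_{k,h}.$$

Now apply Lemma 5.6. By Lemma 5.5, $\langle z_k,m_k\rangle\lesssim1/S$ and $\mathbb E_{z_k}[g_k(\tau)^2]\le18\eta^2H^2+2\rho^2\langle z_k,m_k\rangle$. Hence

$$\omega_k\ge\eta[\langle z_k,d_k\rangle]^++2\eta\bar u_k+\rho m_k(\tau_k)-\eta\theta r_k(\tau_k)-C\Big(\eta^2H^2+\frac\rho S\Big)-7\iota\sum_hI_{k,h}. \tag{13}$$

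Over a stage, the last two terms total $O(D\iota^2)$, because $K\eta^2H^2=D\iota$, $K\rho/S\le D$ and $\sum_{k,h}I_{k,h}\le D\iota$.

**Step 3: retraction.** At the end of a window, or at time $t$ in the last window,

$$\Phi(\tfrac12)=\Phi(0)+\tfrac12\sum_{k\in\text{window}}\omega_k+\mathrm{gain}.$$

The next window's $\Phi(0)$ is at least this value, since the domain shrinks and the added penalties are nonnegative. The first $\Phi(0)$ is at least $\min\Psi$. The last $\Phi(\frac12)$ is at most

$$\Psi(z^\circ)+\sum_{x,n}\Omega_{x,n}(z^\circ)+\tfrac12\sum_{k\le t}\ell_k(z^\circ).$$

The gains sum to at least $J_t$, so (12) gives

$$\sum_{k\le t}\omega_k+2J_t\le\sum_{k\le t}\ell_k(z^\circ)+CD\iota^3 .$$

Insert (11) and (13) and divide by $\eta$:

$$\lambda_t+\theta\sum_{k\le t}\big(\langle q^*,r_k\rangle-r_k(\tau_k)\big)\le CR_0 .$$

The first part of (G4) completes the proof. ∎

## C Proof of Theorem 5.2

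We adapt the waiting-state construction of Domingues et al. (2021). Put

$$S'=S-2,\qquad H'=\lfloor H/2\rfloor,\qquad B=H'(A-1)\ge2,\qquad \beta=\tfrac18\min\big\{1,\sqrt{S'B/K}\big\}.$$

The initial state is uniform over $S'$ waiting states. The other two states, *good* and *bad*, are absorbing. In a waiting state, action 1 keeps the state at steps $h<H'$. Every other choice of step $h\le H'$ and action exits, to *good* with probability $1/2$ and otherwise to *bad*. The exception is that each waiting state has one special exit, among the $B$ choices with $a\ne1$, for which this probability is $1/2+\beta$.

At steps $h\le H'$, set $r=d=0$. At later steps, set $r=\mathbf 1\{\text{good}\}$ and $d=\frac12+\beta-r$. The policy that always uses the special exit maximizes reward and has expected cost zero. For any policy, both its regret and its expected cost in one episode equal

$$(H-H')\,\beta\cdot\Pr(\text{the special exit is not used})\ \ge0 .$$

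Draw the special exits independently and uniformly. Fix a waiting state $s$ and the special exits of the others. Let $\mathbb P_e$ be the law of the interaction when $e$ is special at $s$. Let $\mathbb P_0$ be the law when $s$ has no special exit, with the same $r$ and $d$.

Let $X_e$ be the average over $k$ of the probability that $\pi_k$, started at $s$, uses exit $e$. This is a function of the played policies, and $\sum_eX_e\le1$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le4\beta^2(K/S')\,\mathbb E_0X_e .$$

By the inequalities of Pinsker and Jensen,

$$\frac1B\sum_e\mathbb E_eX_e\le\frac1B+\sqrt{\frac{2\beta^2K}{S'B}}\le\frac34 .$$

Averaging over $s$ and over instances, expected regret and violation are at least $H\beta K/8$. Some instance attains this average. Since $S'B\gtrsim SAH$, the theorem follows. ∎

## D Useful Lemmas

The following chain rule is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

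**Lemma D.1.** *Let $P,Q$ be laws of a finite sequence over finite alphabets. For a proper prefix $u$, let $\mathsf h_u^2$ be the squared Hellinger distance between their conditional laws of the next symbol. Then $\mathsf h^2(P,Q)\le12\sum_uP(u)\,\mathsf h_u^2$.*

*Proof.* Put $c(u)=\sqrt{P(u)Q(u)}$. Then $c(u)-\sum_yc(uy)=c(u)\mathsf h_u^2/2$, and telescoping gives $\mathsf h^2(P,Q)=\sum_uc(u)\mathsf h^2_u$. In the same way, the terms belonging to a prefix $u$ and all its extensions sum to at most $2c(u)$.

Let $\mathcal U$ be the set of minimal prefixes with $Q(u)>36P(u)$. A prefix that neither belongs to nor extends a member of $\mathcal U$ has $c(u)\le6P(u)$. For $u\in\mathcal U$ we have $c(u)\le\frac6{25}(\sqrt{Q(u)}-\sqrt{P(u)})^2$. These prefixes define disjoint events, so data processing gives $\sum_{u\in\mathcal U}c(u)\le\frac6{25}\mathsf h^2(P,Q)$. Therefore

$$\mathsf h^2(P,Q)\le6\sum_uP(u)\mathsf h_u^2+\tfrac{12}{25}\mathsf h^2(P,Q),$$

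which rearranges to the claim. ∎

**Lemma D.2.** *For flows $z,y$ and every $(h,s)$,*

$$\Big(\sum_az(h,s,a)\Big)\,\mathsf h^2\big(\pi^z_h(\cdot|s),\pi^y_h(\cdot|s)\big)\le4\sum_a\Big(\sqrt{z(h,s,a)}-\sqrt{y(h,s,a)}\Big)^2 .$$

*Proof.* Let $\alpha=\sqrt{z(h,s,\cdot)}$ and $\beta=\sqrt{y(h,s,\cdot)}$. The square root of the left side is

$$\Big\|\alpha-\frac{\|\alpha\|_2}{\|\beta\|_2}\beta\Big\|_2\le\|\alpha-\beta\|_2+\big|\|\alpha\|_2-\|\beta\|_2\big|\le2\|\alpha-\beta\|_2. \qquad\blacksquare$$
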